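# Learning Table Constraint Networks of Unknown Language and Unbounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint acquisition aims at recovering a constraint network from examples. The general methods that dispense with the constraint language take time exponential in the arity of the constraints. We show that this dependency can be removed when constraints are tables of allowed tuples. Every such network of size $s$ can be PAC learned in time $s^{O(\log s)}$ from $s^{O(\log\log s)}$ examples, with no knowledge of its language or arity. The learned model uses auxiliary variables. We also prove three limits. Tables on the original variables cannot be learned in quasi-polynomial time unless NP has randomized quasi-polynomial algorithms. The exponent of our running time is optimal up to a factor $O((\log\log s)^2)$ if Learning With Errors is exponentially hard. Without non-solutions, $s^{\Omega(\log s)}$ examples are necessary. All three limits hold even if the language is known.

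## 1 Introduction

Writing a constraint model takes expertise that many potential users of constraint programming do not have. Passive constraint acquisition replaces this work by learning from assignments that the user has classified as solutions or non-solutions.

Most acquisition systems are told which relations to look for. CONACQ [Bessiere *et al.*, 2017] and BAYESACQ [Prestwich *et al.*, 2021] select from a set of candidate constraints, and MODELSEEKER [Beldiceanu and Simonis, 2012] draws on a catalog. Bessiere, Carbonnel and Himeur [2023] removed this requirement. They search for $k$ relations of arity $r$ together with a network over these relations, and they prove that this is NP-complete already for $k=r=1$. On $n$ variables and $d$ values, their MAX-SAT model has up to $k\,n^r d^r$ variables. They point out that an encoding need not be exponential in $r$, because the problem belongs to NP. This leaves open whether *learning* must be exponential in $r$.

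The question matters because small constraints can have a large arity. The constraint stating that exactly one of $r$ Boolean variables is true has only $r$ tuples, and it cannot be decomposed into constraints of smaller arity on the same variables. A list of valid words or product configurations is also a short table on many variables. A method that needs a small arity therefore still makes a strong assumption on the language.

In this paper we drop this assumption. We measure the size $s$ of a network by listing the allowed tuples of each constraint, which is the usual convention when arity is unbounded [Marx, 2013]. Our main result (Theorem 3) is that every network of size $s$ can be learned, under any distribution of examples and to any fixed accuracy,

$$\text{in time } s^{O(\log s)} \quad\text{from}\quad s^{O(\log\log s)} \text{ examples.}$$

The algorithm receives nothing but the training set. It returns a single linear inequality over auxiliary variables, each of which stands for a short conjunction. If all tables have at most $t$ tuples, the factor $(nd)^r$ in the running time becomes $(nd)^{O(\log t)}$, and the number of examples depends only logarithmically on $n$.

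We then show that the main features of this result are unavoidable.

- **Auxiliary variables.** No quasi-polynomial learner can return tables on the original variables, unless NP has randomized quasi-polynomial algorithms (Theorem 1).
- **Running time.** If Learning With Errors is exponentially hard, no learner runs in time $s^{o(\log s/(\log\log s)^2)}$, whatever its output (Theorem 4).
- **Non-solutions.** For fixed $t$ and $d$, solutions alone suffice if there are $O(n^{\lfloor\log_2(t+1)\rfloor})$ of them. This exponent is optimal, and in general $s^{\Omega(\log s)}$ solutions are needed (Theorems 2 and 5).

The three lower bounds hold for a single constraint whose relation is given to the learner. Under the assumption of Theorem 4, knowing the language thus improves the worst-case exponent of the running time by at most a factor $O((\log\log s)^2)$.

Several earlier results are close to ours. Valiant's elimination algorithm learns networks of arity $r$ in time $(nd)^{O(r)}$ [Valiant, 1984]. For unbounded arity, the best bound we know comes from rewriting the network in conjunctive normal form and is exponential in $n^{1/3}$ [Klivans and Servedio, 2004]. Our algorithm for solutions alone applies the closure method of [Helmbold *et al.*, 1992] to low-degree polynomials, which have also been used to sparsify networks over a fixed language [Chen *et al.*, 2020]. Our main algorithm needs such polynomials to have small coefficients. This interpolation problem has been studied for population recovery [Wigderson and Yehudayoff, 2012; Lovett and Zhang, 2015; De *et al.*, 2016] and for inclusion–exclusion formulas [Goaoc *et al.*, 2015]. For $t$ points in dimension $r$, Lovett and Zhang obtain logarithmic degree and total weight $t^{O(\log r)}$, which would only give $s^{O(\log s)}$ examples. We prove the sharper bound that we need.

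Section 2 gives the necessary background. Section 3 defines the problem and shows why auxiliary variables are needed. Section 4 presents the algorithms. Section 5 proves the lower bounds on time and on examples, and Section 6 concludes.

## 2 Background

Logarithms are in base 2, except for $\ln$.

### 2.1 Constraint Programming

A *vocabulary* consists of a set $X$ of $n\ge2$ variables and a domain $D$ of $d\ge 2$ values. A *constraint* $\langle R,S\rangle$ has a *scope* $S$, which is a non-empty sequence of distinct variables, and a relation $R\subseteq D^{|S|}$ of *allowed tuples*. Its *arity* is $|S|$. An assignment $A:X\to D$ satisfies the constraint if $A[S]\in R$. A *network* is a set $C$ of constraints on a vocabulary, and its *solutions* are the assignments that satisfy all of them.

**Definition 1** (Size)**.** *The size of a network is $n+d+\sum_{\langle R,S\rangle\in C}|S|(|R|+1)$. The network has parameters $(c,r,t)$ if it has at most $c$ constraints, each of arity at most $r$ and with at most $t$ allowed tuples.*

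Parameters are upper bounds, so we always take $c\ge1$, $2\le r\le n$ and $t\ge2$.

### 2.2 Constraint Acquisition

An *example* is an assignment labelled $+1$ if it is a solution of the *target* network and $-1$ otherwise. A *training set* is a list of examples. A *hypothesis* accepts or rejects each assignment. It is *consistent* with a training set if it classifies all its examples correctly.

We use the PAC model [Valiant, 1984]. Examples are drawn independently from an arbitrary unknown distribution. The *error* of a hypothesis is the probability that it misclassifies a fresh example. An algorithm *learns* the target if, with probability at least $1-\delta$, it returns a hypothesis of error at most $\varepsilon$. Its running time includes writing the hypothesis and evaluating it on one assignment. When $\varepsilon$ and $\delta$ are not mentioned, both are $1/100$.

### 2.3 Terms and Extended Networks

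A *literal* is a condition $x=a$ or $x\ne a$, with $x\in X$ and $a\in D$. A *term of width $w$* is a conjunction of at most $w$ literals, which we identify with its $0/1$ indicator function. The empty term is the constant $1$. There are at most $(2nd+1)^w$ terms of width $w$.

A *signed term* is a term multiplied by $+1$ or $-1$. A *$(K,w)$-sum* is a sum of at most $K$ signed terms of width $w$, with repetitions allowed. The square of a $(K,w)$-sum is a $(K^2,2w)$-sum.

A Boolean circuit whose inputs are literals can be written as a network of arity at most three. We use one auxiliary variable for each literal and each gate, and two values of $D$ as truth values. An assignment of $X$ satisfies the circuit if and only if it extends to a solution. We call such a hypothesis an *extended network*. A system of parity equations between terms, or the condition $F(A)>0$ for a $(K,w)$-sum $F$, can be turned into an extended network in polynomial time.

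## 3 Acquisition with Unbounded Arity

If nothing bounds the target, any set of assignments is the solution set of one constraint, and no generalization is possible. We bound only the size.

**Definition 2** (UNBOUNDED-ARITY ACQ)**.** *Given a vocabulary, a number $s$, and random examples of an unknown network of size at most $s$, the problem* UNBOUNDED-ARITY ACQ *is to learn this network.*

We call a learner *proper* if it returns a network on $X$, written as tables of allowed tuples. A proper learner may use any language, and its output may be much larger than the target. The next theorem shows that this freedom is not enough. Like other hardness results for restricted hypotheses [Feldman *et al.*, 2012], it starts from Label Cover.

**Theorem 1.** *Unless every problem in NP has a randomized quasi-polynomial time algorithm, no proper learner solves* UNBOUNDED-ARITY ACQ *in time $2^{(\log s)^{O(1)}}$. This holds even for Boolean targets with a single constraint whose relation is given to the learner.*

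*Proof.* A Label Cover instance consists of a simple biregular bipartite graph with sides $U$ and $V$, label sets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge $uv$. A labelling $\sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. We use the following result [Arora *et al.*, 1998; Raz, 1998; Feige, 1998]. There is a constant $\gamma\in(0,1)$ such that, given a 3-CNF formula of length $\nu$ and an integer $\lambda\ge1$, one can build in time $\nu^{O(\lambda)}$ an instance with two properties. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, no labelling satisfies more than a fraction $\gamma^\lambda$ of them.

We introduce a Boolean variable $x_{u,a}$ for each $u\in U$ and $a\in\Sigma_U$, and one more variable $x_\star$. We draw an example of each of the following three kinds with probability $1/3$. Variables that are not mentioned are set to $0$.

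1. The all-zero assignment, labelled negative.
2. Choose $u\in U$ uniformly and set $x_{u,a}=1$ for all $a$. The label is positive.
3. Choose $v\in V$ and a function $g:\Sigma_V\to\{0,1\}$ uniformly. Set $x_\star=1$, and set $x_{u,a}=g(\pi_{uv}(a))$ for every neighbor $u$ of $v$ and every $a$. The label is positive.

Let $R^*$ be the relation with positions $U\cup\{\star\}$ whose tuples are the indicator vectors of the singletons and of the sets $\{\star\}\cup\{u: uv\text{ is an edge}\}$ for $v\in V$. It has at most $|U|+|V|+1$ tuples and depends only on the graph.

Suppose that a labelling $\sigma$ satisfies all edges. Apply $R^*$ to the variables $x_{u,\sigma(u)}$, $u\in U$, and $x_\star$. This constraint rejects the all-zero assignment and accepts the examples of the second kind. It also accepts those of the third kind, because $x_{u,\sigma(u)}=g(\sigma(v))$ for all neighbors $u$ of $v$. The examples are therefore labelled by a network of known size $s=\nu^{O(\lambda)}$.

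Let a proper learner run in time $T=2^{(\log s)^{C}}$ for some constant $C$. With probability at least $0.99$, its output has error at most $0.03$ on each kind of example. In this case it contains a constraint $\langle R,S\rangle$ that rejects the all-zero assignment, and $|R|\le T$. We extract a labelling $\tau$ from this constraint.

Let $U'$ be the set of $u$ such that $S$ contains some variable $x_{u,a}$, and let $\tau(u)$ be one such $a$. If $u\notin U'$, the constraint rejects the example of the second kind for $u$. Hence $|U\setminus U'|\le0.03|U|$. For $v\in V$, let $\tau(v)$ be a most frequent value of $\pi_{uv}(\tau(u))$ over the neighbors $u\in U'$ of $v$, and let $h(v)$ be the number of distinct such values. Labels that are still undefined are chosen arbitrarily.

Call $v$ *good* if at least half of its neighbors are in $U'$ and an example of the third kind for $v$ satisfies $\langle R,S\rangle$ with probability at least $1/2$. By biregularity and Markov's inequality, each condition fails for at most a fraction $0.06$ of $V$. The restriction to $S$ of an example for $v$ reveals $h(v)$ independent bits of $g$, so it belongs to $R$ with probability at most $|R|2^{-h(v)}$. Thus $h(v)\le1+\log T$ for good $v$. Since $\tau$ satisfies at least a fraction $1/(2h(v))$ of the edges at a good $v$, it satisfies at least a fraction $0.44/(1+\log T)$ of all edges.

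Choose $\lambda=O(\log\log\nu)$ such that $\gamma^\lambda\le(\log\nu)^{-C-2}$. For large $\nu$ we have $\log T\le(\log\nu)^{C+1}$, so $\tau$ satisfies more than a fraction $\gamma^\lambda$ of the edges. To decide satisfiability, we run the learner for $T$ steps, extract a labelling from each constraint of its output, and accept if one of them exceeds $\gamma^\lambda$. This takes quasi-polynomial time. It accepts a satisfiable formula with probability at least $0.99$ and never accepts an unsatisfiable one. $\square$

## 4 Solving the UNBOUNDED-ARITY ACQ Problem

### 4.1 Method Overview

In view of Theorem 1, we do not try to find the scopes or the relations. We rely on a property that all short tables share: their tuples satisfy linear identities between terms of logarithmic width, and every other tuple violates one of these identities.

Section 4.2 computes all such identities by linear algebra. This takes quasi-polynomial time, but also quasi-polynomially many examples. Section 4.3 shows that identities with far fewer terms suffice, and combines them into one inequality. Section 4.4 finds a comparable inequality greedily. Because this inequality is short, it generalizes from few examples.

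### 4.2 Learning from Solutions

The first lemma is the classical halving argument behind the minimum distance of Reed–Muller codes.

**Lemma 1.** *For every non-empty set $Z$ of tuples on a scope $S$, some term of width $\lfloor\log|Z|\rfloor$ on $S$ is satisfied by exactly one tuple of $Z$.*

*Proof.* While at least two tuples remain, choose a variable $x$ on which they disagree and a least frequent value $a$ among those that $x$ takes. Add $x=a$ to the term and keep the tuples that satisfy it. Each step keeps at least one tuple and at most half of them. $\square$

Let $\ell=\lfloor\log(t+1)\rfloor$. For an assignment $A$, let $\psi(A)$ be the vector over $\mathbb F_2$ that lists the values of all terms of width $\ell$ on $A$. Given $t$ and a list $E^+$ of solutions, the algorithm SPAN returns the hypothesis that accepts $A$ if and only if $\psi(A)$ is in the linear span of $\psi(E^+)$. Gaussian elimination turns this into a system of parity equations, hence into an extended network.

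**Theorem 2.** *Suppose that every constraint of the target has at most $t$ allowed tuples, and let $M=(2nd+1)^{\ell}$.* SPAN *runs in time polynomial in $M$ and $|E^+|$, and its hypothesis accepts no non-solution. If $E^+$ consists of $m\ge(2M+8\ln(1/\delta))/\varepsilon$ independent draws from any distribution on solutions, then with probability at least $1-\delta$ the hypothesis rejects at most a fraction $\varepsilon$ of this distribution.*

*Proof.* The vectors have at most $M$ coordinates, which gives the running time.

Suppose that an accepted assignment $A$ violates a constraint $\langle R,S\rangle$ of the target. There are solutions $A_1,\dots,A_p$ with $\psi(A)+\psi(A_1)+\dots+\psi(A_p)=0$. Let $Z$ be the set of tuples that occur an odd number of times among $A[S],A_1[S],\dots,A_p[S]$. Then $A[S]\in Z\subseteq R\cup\{A[S]\}$, so $1\le|Z|\le t+1$. Every term of width $\ell$ on $S$ is satisfied by an even number of tuples of $Z$. This contradicts Lemma 1.

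Now read the solutions one at a time. The rejection probability never increases. Call a step a *success* if it increases the dimension of the span, or if the rejection probability was already at most $\varepsilon$. Given the past, each step is a success with probability at least $\varepsilon$. If the final rejection probability exceeds $\varepsilon$, there were at most $M\le\varepsilon m/2$ successes. By the Chernoff bound, this has probability at most $e^{-\varepsilon m/8}\le\delta$. $\square$

### 4.3 A Short Inequality for Every Network

We now work over the integers. For disjoint sets of indices $B,I$ and a Boolean vector $z$, let

$$[B\mid I](z)=\prod_{i\in B}z_i\prod_{i\in I}(1-z_i).$$

On a small set of points, a long product of this form can be replaced by a sum of shorter ones. We keep a factor $1-z_i$ if it eliminates many points, and expand it otherwise. This distinction between frequent and rare indices is in the spirit of [Kleitman and Winston, 1982].

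**Lemma 2.** *Let $Z\subseteq\{0,1\}^p$ have at most $u$ points, let $a\ge2$, and let $B,I$ be disjoint with $|I|\le a^2\ln u$. On $Z$, the function $[B\mid I]$ equals a sum of at most $u^3$ expressions $\pm[B\cup B'\mid I']$, where $B'$ and $I'$ are disjoint subsets of $I$ with*

$$|B'|\le\frac{\log u}{\log a}\qquad\text{and}\qquad|I'|\le a\ln u.$$

*Proof.* We build a tree whose nodes are triples $(B',I',J)$ of disjoint subsets of $I$. Such a node stands for the expression $(-1)^{|B'|}[B\cup B'\mid I'\cup J]$. Its *live points* are the $z\in Z$ with $[B\cup B'\mid I'](z)=1$. The root is $(\emptyset,\emptyset,I)$.

A node without live points is discarded, since its expression vanishes on $Z$. A remaining node with $J=\emptyset$ is a leaf. At any other node, let $i=\min J$.

- If at least a fraction $1/a$ of the live points have $z_i=1$, the node has one child $(B',I'\cup\{i\},J\setminus\{i\})$, which stands for the same expression.
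- Otherwise, the node has two children $(B',I',J\setminus\{i\})$ and $(B'\cup\{i\},I',J\setminus\{i\})$. Expanding $1-z_i$ shows that their expressions add up to that of the node.

Hence $[B\mid I]$ equals the sum of the leaves on $Z$.

Adding an index to $I'$ multiplies the number of live points by at most $1-1/a$. Adding an index to $B'$ multiplies it by at most $1/a$. Every leaf has a live point, so it satisfies

$$u\,(1-1/a)^{|I'|}\,a^{-|B'|}\ge1.$$

This gives $|I'|\le a\ln u$ and $a^{|B'|}\le u$.

Two distinct leaves have distinct sets $B'$, because exactly one of them contains the index at which their paths separate. Each leaf satisfies $u^2a^{-2|B'|}\ge1$. The number of leaves is therefore at most

$$\sum_{B'\subseteq I}u^2a^{-2|B'|}=u^2(1+a^{-2})^{|I|}\le u^3. \qquad\square$$

**Lemma 3.** *Let $Z\subseteq\{0,1\}^p$ have at most $u$ points, where $u\ge3$ and $p\le r$. Let $j\ge0$ be an integer and $b=\max(2,r^{2^{-j}})$. On $Z$, the indicator function of the zero vector equals a sum of at most $u^{3j}$ expressions $\pm[B\mid I]$ with $|B|+|I|\le(b+2)\log u$.*

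*Proof.* Let $a_i=b^{2^i}$, so that $a_{i+1}=a_i^2$. The indicator function is $[\emptyset\mid\{1,\dots,p\}]$, and $p\le r\le a_j\le a_j\ln u$. For $i=j-1,\dots,0$, apply Lemma 2 with $a=a_i$ to every current expression. Before this round each expression has $|I|\le a_i^2\ln u$, and after it each has $|I|\le a_i\ln u$.

Each round multiplies the number of expressions by at most $u^3$. Round $i$ adds at most $2^{-i}\log u$ indices to $B$. At the end we thus have $|B|\le2\log u$ and $|I|\le b\ln u\le b\log u$. $\square$

For parameters $(c,r,t)$ and an integer $j\ge0$, we keep $b=\max(2,r^{2^{-j}})$ and define

$$W=1+2crtd\,(t+1)^{6j},\qquad w=2(b+2)\log(t+1).\tag{1}$$

**Lemma 4.** *For every network with parameters $(c,r,t)$, there is a $(W,w)$-sum $G$ such that $G(A)=1$ for every solution $A$ and $G(A)\le-1$ for every non-solution $A$.*

*Proof.* Consider a constraint $\langle R,S\rangle$ with $S=(x_1,x_2,\dots)$. A *dead end* is a sequence of values $e=(e_1,\dots,e_p)$, with $1\le p\le|S|$, that is not a prefix of an allowed tuple, although all its shorter non-empty prefixes are. There are at most $td$ dead ends of each length, hence at most $rtd$ in total. Every tuple outside $R$ begins with a dead end.

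Fix a dead end $e$. Map each assignment $A$ to the vector $z\in\{0,1\}^p$ in which $z_i=1$ if and only if $A(x_i)\ne e_i$. The assignments that satisfy the constraint produce at most $t$ vectors, all of them non-zero. Apply Lemma 3 to these vectors and the zero vector, with $u=t+1$. Replace $z_i$ by the literal $x_i\ne e_i$ and $1-z_i$ by the literal $x_i=e_i$. We obtain a $((t+1)^{3j},w/2)$-sum $P_e$ such that

- $P_e(A)=0$ if $A$ satisfies the constraint, and
- $P_e(A)=1$ if $A[S]$ begins with $e$.

We do not control $P_e$ on other assignments, but its square is non-negative. Summing over all constraints and all their dead ends, we see that $\sum_eP_e^2$ is $0$ on solutions and at least $1$ on non-solutions. We take $G=1-2\sum_eP_e^2$. $\square$

### 4.4 The Algorithm

The sum $G$ depends on the unknown scopes, and we use only its existence. The algorithm GREEDY below is a form of boosting [Freund and Schapire, 1997]. It takes a training set $(A_1,y_1),\dots,(A_m,y_m)$ with $m\ge3$, and the numbers $W$ and $w$.

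1. Set $F=0$, $\beta=1+1/W$ and $K=\lfloor2W^2\ln m\rfloor+1$.
2. Repeat $K$ times: enumerate the signed terms $h$ of width $w$, find one that maximizes $\sum_i\beta^{-y_iF(A_i)}\,y_i\,h(A_i)$, and add it to $F$.
3. Return the extended network for the condition $F(A)>0$.

**Lemma 5.** *If the training set is labelled by a network with parameters $(c,r,t)$, and $W,w$ are given by (1), then the output of* GREEDY *is consistent.*

*Proof.* Let $\Phi=\sum_i\beta^{-y_iF(A_i)}$. Initially $\Phi=m$. In a given round, let $\mathbb E$ denote the average over the examples with weights $\beta^{-y_iF(A_i)}/\Phi$.

By Lemma 4, $\mathbb E[yG]\ge1$. Since $G$ is a sum of at most $W$ signed terms of width $w$, the selected term satisfies $\mathbb E[yh]\ge1/W$. For $v\in[-1,1]$, convexity gives $\beta^{-v}\le\frac12(\beta+\beta^{-1})-\frac v2(\beta-\beta^{-1})$. The round therefore multiplies $\Phi$ by

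$$\mathbb E[\beta^{-yh}]\le\frac{\beta+\beta^{-1}}2-\frac{\beta-\beta^{-1}}{2W}=1-\frac1{2W^2}.$$

After $K$ rounds, $\Phi\le m\,e^{-K/(2W^2)}<1$. Every summand of $\Phi$ is then less than $1$, so $y_iF(A_i)>0$ for all $i$. $\square$

We can now state the main result.

**Theorem 3.** *In each of the following cases, a deterministic algorithm turns any $m\ge 3$ examples of the target into a consistent extended network that encodes one inequality with $O(Q\log m)$ terms. The algorithm learns the target from*

$$m=O\!\left(\frac Q\varepsilon\log\frac Q\varepsilon+\frac1\varepsilon\log\frac1\delta\right)\tag{2}$$

*random examples.*

1. *Given parameters $(c,r,t)$ of the target, the time is $\mathrm{poly}(m,c)\,(nd)^{O(\log t)}$ and*
$$Q=(crtd)^2\,(t+1)^{12\lceil\log\log r\rceil}\,\log t\,\log(nd).$$
2. *Given only the training set, if the target has size at most $s$, the time is $\mathrm{poly}(m)\,s^{O(\log s)}$ and $Q=s^{O(\log\log s)}$.*
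3. *For every fixed $\alpha>0$, given a bound $s$ on the size of the target, the time is $\mathrm{poly}(m)\,2^{O(s^\alpha)}$ and $Q$ is polynomial in $s$.*

*Proof.* Let $M=(2nd+1)^w$. The weights used by GREEDY are rational numbers with $O(K\log W)$ bits, so it runs in time polynomial in $m$, $W$ and $M$. Its output is consistent by Lemma 5.

We bound the error by Occam's argument [Blumer *et al.*, 1987]. There are at most $(2M+1)^K$ different $(K,w)$-sums. A fixed hypothesis of error greater than $\varepsilon$ is consistent with $m$ random examples with probability at most $e^{-\varepsilon m}$. Since $K\le3W^2\ln m$, the failure probability is at most $\delta$ whenever

$$\varepsilon m\ge3W^2\ln(2M+1)\ln m+\ln(1/\delta).$$

This gives (2) for any $Q$ such that $W^2w\log(nd)=O(Q)$.

For the first case, take $j=\lceil\log\log r\rceil$ in (1). Then $b=2$ and $w=8\log(t+1)$, which yields the stated $Q$. We have $t^{\log\log r}=(\log r)^{\log t}$ and $r\le n$. Hence both $M$ and $W/c$ are bounded by $(nd)^{O(\log t)}$.

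For the second case, run the first algorithm with parameters $(\sigma,\min(\sigma,n),\sigma)$ for $\sigma=2,4,8,\dots$, and stop at the first consistent output. By Lemma 5 this happens for some $\sigma<2s$. The numbers $K$ and $w$ increase with $\sigma$. The output is therefore a $(K,w)$-sum for the values of $K$ and $w$ that correspond to $2s$, and the counting argument applies with these values.

For the third case, take parameters $(s,\min(s,n),s)$ and a constant $j$ with $2^{-j}<\alpha$. Then $W$ and $w$ are polynomial in $s$, and $\log M=O(s^{2^{-j}}\log^2s)=O(s^\alpha)$. $\square$

## 5 Lower Bounds

### 5.1 Running Time

We now show that, under a standard cryptographic assumption, no choice of hypotheses makes acquisition much faster. The proof follows the method of [Kearns and Valiant, 1994]. As in [Klivans and Sherstov, 2009], it is applied to Regev's cryptosystem.

For a dimension $\kappa$, let $q$ be the least prime with $q\ge\kappa^3$, and let $p=\lceil3(\kappa+1)\log q\rceil$. An *LWE matrix* has $p$ columns $(a_i,\langle a_i,\theta\rangle+e_i)\in\mathbb Z_q^{\kappa+1}$. Here $\theta$ and the $a_i$ are uniform in $\mathbb Z_q^\kappa$, each $e_i$ is a centered Gaussian of standard deviation $\kappa$ rounded to the nearest integer, and all are independent.

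**Assumption** (Exponential hardness of Learning With Errors)**.** *Every randomized algorithm running in time $2^{o(\kappa)}$ has advantage $o(1)$ in distinguishing an LWE matrix from a uniform matrix.*

For such parameters, there is a quantum reduction to this problem from approximating worst-case lattice problems within polynomial factors [Regev, 2009].

**Theorem 4.** *Under this assumption, no learner solves* UNBOUNDED-ARITY ACQ *in time $s^{o(\log s/(\log\log s)^2)}$. This holds for arbitrary hypotheses, and even for targets with a single constraint whose relation is given to the learner.*

*Proof.* Let $\kappa=h^2$, and split every vector $a\in\mathbb Z_q^\kappa$ into blocks $a^1,\dots,a^h$ of length $h$. The domain is $\mathbb Z_q$. There is a variable $x_0$, and a variable $x_{i,\tau}$ for each $1\le i\le h$ and $\tau\in\mathbb Z_q^h$. Let $R$ be the set of tuples $(v_0,\dots,v_h)$ such that $v_0-v_1-\dots-v_h$ is congruent modulo $q$ to an integer of absolute value less than $q/8$.

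For large $h$, a network with one constraint over $R$ has size at most $s=q^{h+3}$. We have $\log s=\Theta(h\log h)$ and $\log\log s=\Theta(\log h)$. A learner as in the statement therefore runs in time $2^{o(\kappa)}$.

Given a matrix $H\in\mathbb Z_q^{(\kappa+1)\times p}$, we generate an example as follows. Choose $\rho\in\{0,1\}^p$ and $\xi\in\{0,1\}$ uniformly, and compute

$$(a,v)=H\rho+(0,\xi\lfloor q/2\rfloor).$$

Set $x_0=v$ and $x_{i,\tau}=\langle a^i,\tau\rangle$. The label is positive if and only if $\xi=0$. This takes time $s^{O(1)}=2^{o(\kappa)}$.

Our distinguisher runs the learner on such examples and accepts if the hypothesis classifies one fresh example correctly. It rejects if the time bound is exceeded.

Suppose that $H$ is an LWE matrix. The expectation of $\sum_i|e_i|$ is $O(\kappa^2\log\kappa)=o(q)$, so $\sum_i|e_i|<q/8$ with probability $1-o(1)$. In every example,

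$$x_0-\sum_{i=1}^hx_{i,\theta^i}=v-\langle a,\theta\rangle=\sum_{i=1}^p\rho_ie_i+\xi\lfloor q/2\rfloor\pmod q.$$

When $\sum_i|e_i|<q/8$, all examples are thus labelled by the constraint $\langle R,(x_0,x_{1,\theta^1},\dots,x_{h,\theta^h})\rangle$. The distinguisher accepts with probability at least $0.99^2-o(1)$.

Suppose now that $H$ is uniform. For $\rho\ne\rho'$ the vector $H\rho-H\rho'$ is uniform, so the maps $\rho\mapsto H\rho$ form a universal hash family. Let $\Delta(H)$ be the statistical distance between $H\rho$ and the uniform distribution. The leftover hash lemma [Håstad *et al.*, 1999] gives

$$\mathbb E\,\Delta(H)\le\tfrac12\sqrt{q^{\kappa+1}/2^p}=o(1).$$

Given $H$ and the hypothesis, the fresh pair $(a,v)$ is within distance $\Delta(H)$ of uniform for both values of $\xi$. The distinguisher therefore accepts with probability at most $1/2+o(1)$. It has constant advantage for all large square $\kappa$, which contradicts the assumption. $\square$

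### 5.2 The Need for Non-Solutions

SPAN uses many more examples than GREEDY, but only solutions. We show that the two facts are linked. Consider a learner that only receives draws from a distribution $\mu^+$ on solutions, and let $\mu^-$ be an unknown distribution on non-solutions. We say that the learner *succeeds* if its error is at most $1/4$ under each of $\mu^+$ and $\mu^-$.

**Theorem 5.** *Let $\ell=\lfloor\log(t+1)\rfloor$ and suppose that $\binom n\ell\ge4$. A learner that only sees solutions, and succeeds with probability at least $2/3$ for all distributions and all Boolean targets with one constraint of at most $t$ tuples, needs more than $\binom n\ell/4$ examples. This holds even if it is given the relation.*

*Proof.* Let $L=\binom n\ell$, and identify each set of $\ell$ variables with its indicator assignment. Choose such a set $I$ uniformly. The target forbids setting all variables of $I$ to $1$. Its relation has $2^\ell-1\le t$ tuples and does not depend on $I$. Let $\mu^-$ be concentrated on $I$, and let $\mu^+$ be uniform on the other $L-1$ sets.

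Given at most $L/4$ examples, $I$ is uniform among the sets that have not been seen, and there are at least $3L/4$ of them. To succeed, the hypothesis must reject $I$ and at most $(L-1)/4$ other sets. This has probability at most

$$\frac{1+(L-1)/4}{3L/4}=\frac13+\frac1L<\frac23. \qquad\square$$

For fixed $t$, the exponent of $n$ in Theorem 2 is therefore optimal. For $t=n$, the target has size $s=O(n\log n)$ and the lower bound is $s^{\Omega(\log s)}$. By Theorem 3, $s^{O(\log\log s)}$ examples suffice when both kinds are available.

## 6 Conclusion

We showed that networks given by their allowed tuples can be learned in quasi-polynomial time, from nearly polynomially many examples, with no assumption on their language or arity. Under the stated hardness assumptions, auxiliary variables are needed to reach this time with tables as output, and knowledge of the language brings almost no further speed-up in the worst case.

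These results are asymptotic, and we have not evaluated the algorithms experimentally. They improve on enumeration only when the arity is large compared with $\log t$. They do not give quasi-polynomial bounds in the size of more succinct representations, such as lists of forbidden tuples, where the problem contains the learning of CNF formulas. Finally, we obtain a polynomial number of examples only in subexponential time. Whether it can be achieved in quasi-polynomial time remains open. It would suffice to prove Lemma 3 with $u^{O(1)}$ expressions of width polylogarithmic in $u$.
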